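\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{Fro}}}
\newcommand{\Lp}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sdim}{\mathfrak{S}}
\newcommand{\Okq}{\Omega_{k,q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
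\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Exact sparse matrix factorization by convex relaxation,\\ up to the parameter count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a convex relaxation solves sparse matrix factorization exactly, almost up to the point where the factors have more parameters than the matrix has entries. The relaxation is an explicit atomic norm. It depends on a common aspect ratio of the rank-one blocks, but neither on their number nor on their sizes. We consider factors with spread magnitudes and random signs. Their supports are arbitrary, provided that any two have a small relative overlap and that the number of parameters per entry is small, where small means inverse polylogarithmic. We prove that the true factorization is then the only one of minimal cost, and that the statistical dimension of the norm is at most the number of nonzeros in the factors, up to logarithms. An $n\times n$ matrix can thus be split into its $n^2/(k\,\mathrm{polylog}\,n)$ constituent blocks of size $k\times k$, even when it is dense and has full rank. In this model we also obtain the linear growth of the statistical dimension of the $(k,q)$-trace norm conjectured by Richard, Obozinski and Vert. We do not claim a polynomial-time algorithm.
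\end{abstract}

\section{Introduction}

Biclustering, sparse principal component analysis (PCA) and the detection of overlapping communities all describe a matrix as a superposition of small rank-one blocks,
\begin{equation}\label{eq:model}
Z=\sum_{j=1}^r c_j\,a_jb_j\tp\in\RR^{m_1\times m_2},
\end{equation}
with sparse vectors $a_j$ and $b_j$. The individual blocks are usually the objects of interest. A block of size $k\times q$ occupies $kq$ entries but has only $k+q-1$ parameters. Counting therefore leaves room for about $m_1m_2/(k+q)$ identifiable blocks, which can be far more than $m_1$ and $m_2$. Near that limit every entry mixes many blocks, and $Z$ itself need be neither sparse nor of low rank.

The recovery guarantees we know of stop well before this regime. \citet{SWW12} treat a square invertible left factor, and \citet{NP13} treat products of sparse random square matrices. Work on overcomplete dictionary learning \citep{BKS15,AV18} allows $r>m_1$, but uses many more columns than factors. These results come with efficient algorithms. \citet{ZRG21} study uniqueness under constraints on the supports.

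Convex formulations go back to \citet{BMP08}, who minimize a sum of costs of rank-one terms over decompositions of any length; see \citet{HV20} for general costs. Simply adding the $\ell_1$ and trace norms does not exploit both structures at once \citep{OJFEH15,KSJ19}. \citet{ROV14} overcame this with the $(k,q)$-trace norm. They proved that its statistical dimension is $O((k+q)\log(m_1+m_2))$ at a \emph{single} block of known size with no small coefficient. \citet{MRD23} analyzed a related norm without the last restriction, again for one block and with a sparsity parameter. \citet{ROV14} left two problems open. They conjectured from simulations that the statistical dimension grows linearly with the number of blocks, and they asked for a procedure that adapts to unknown block sizes. Behind both lies a more basic question: does the optimal decomposition for such a norm return the true factors?

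In this work we answer the three questions positively for factors with random signs, in a range that reaches the counting limit up to logarithms.

\subsection{Contributions and organization of the paper}
\begin{itemize}
\item {\bf A norm that adapts to the block sizes (Section~\ref{sec:norm}).} We give a rank-one term $uv\tp$ the cost $\|u\|_1\|v\|_2+\sqrt\kappa\,\|u\|_2\|v\|_1$, where $\kappa$ is the aspect ratio of the blocks. For roughly square blocks $\kappa=1$ and nothing has to be tuned.
\item {\bf Exact factorization and statistical dimension (Section~\ref{sec:main}).} Theorem~\ref{th:main} shows that \eqref{eq:model} is the unique optimal decomposition, and bounds the statistical dimension by the total number of nonzeros in the factors, up to logarithms. The supports are deterministic, the sizes may differ by polynomial factors, and no lower bound on the weights or on the nonzero coefficients is needed.
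\item {\bf A way to control dual certificates (Section~\ref{sec:cert}).} We show that every term in the Neumann series of the least-squares certificate has a small Jacobian with respect to the signs. Pisier's inequality then compares it with a Gaussian matrix.
\item {\bf Applications (Section~\ref{sec:appl}).} We treat random supports, the $(k,q)$-trace norm and its sparse SVD, compressed sensing, denoising, and sparse PCA with more factors than variables.
\end{itemize}
The proofs are in the appendices.

\subsection{Notations}

We write $m=m_1+m_2$ and $L=\log m$. Rows are indexed by $x$, columns by $y$, and blocks by $i$ or $j$. The vector $u_I$ and the matrix $W_{I,J}$ are obtained by setting to zero the entries outside $I$ and $I\times J$. The operator and Frobenius norms are $\op{\cdot}$ and $\fro{\cdot}$. The letter $C$ denotes absolute constants that may change from line to line, and $G,G'$ denote independent standard Gaussian vectors or matrices. The statistical dimension of a norm $\Omega$ at $Z\neq0$ is
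\[
\sdim(Z,\Omega)=\E\,\mathrm{dist}\big(G,\ \RR_+\,\partial\Omega(Z)\big)^2 .
\]
It equals the mean squared norm of the projection of $G$ on the closed cone of descent directions of $\Omega$ at $Z$, and it increases with that cone \citep{ALMT14}.

\section{A convex relaxation that adapts to the block sizes}\label{sec:norm}

In this section we recall the $(k,q)$-trace norm, define the norm that we study, and state the assumptions on the factors.

\subsection{The $(k,q)$-trace norm}

The $(k,q)$-trace norm $\Okq$ of \citet{ROV14} is the atomic norm whose atoms are the matrices $ab\tp$, where $a$ and $b$ are unit vectors with at most $k$ and $q$ nonzeros. An optimal decomposition is called a $(k,q)$-SVD. We call an atom \emph{flat} if the nonzero entries of $a$ and $b$ are $\pm k^{-1/2}$ and $\pm q^{-1/2}$. The conjectured linear growth cannot hold without some assumption on the blocks.

\begin{proposition}\label{prop:counter}
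Let $Z$ be equal to $1$ on a block of size $2k\times 2q$ and to $0$ elsewhere. Then $Z$ is a combination of four flat atoms, but $\sdim(Z,\Okq)\ge 4kq-1$.
\end{proposition}

\subsection{A norm without sparsity parameters}

\begin{definition}
For $\kappa\ge1$, let
\[
f(u,v)=\|u\|_1\|v\|_2+\sqrt\kappa\,\|u\|_2\|v\|_1,
\qquad
\Psi_\kappa(Z)=\min\Big\{\sum_i f(u_i,v_i)\ :\ Z=\sum_iu_iv_i\tp\Big\},
\]
where the minimum is over finite sums.
\end{definition}
This is the atomic norm \citep{CRPW12} of the compact set $\{uv\tp: f(u,v)=1\}$. Its dual is $\Psi_\kappa^*(W)=\max_{u,v\ne0}u\tp Wv/f(u,v)$. Transposition reduces the case $\kappa<1$ to this one.

A flat $k\times q$ atom with $k=\kappa q$ costs $2\sqrt k$. Up to a logarithm, this is the largest correlation between such an atom and Gaussian noise. The cost is therefore calibrated at all sizes simultaneously.

\subsection{Sparse factorizations with random signs}\label{sec:model}

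Let $a_j$ and $b_j$ be unit vectors with supports $I_j$ and $J_j$, for $1\le j\le r$. The supports and the absolute values of the entries are deterministic. The signs of the nonzero entries are independent and uniform. We assume that there are $\nu\ge1$, $\eps>0$ and positive numbers $q_j$ and $k_j=\kappa q_j$ with the following properties.
\begin{description}
\item[(H0) Spread.] $|I_j|\le k_j$, $\ |J_j|\le q_j$, $\ \|a_j\|_\infty\le\nu/\sqrt{k_j}$ and $\|b_j\|_\infty\le\nu/\sqrt{q_j}$.
\item[(H1) Load.] For every entry $(x,y)$, $\ \sum_{j:\,(x,y)\in I_j\times J_j}1/q_j\le\eps$.
\item[(H2) Overlap.] For $i\neq j$, $\ |I_i\cap I_j|\le\eps\sqrt{k_ik_j}$ and $|J_i\cap J_j|\le\eps\sqrt{q_iq_j}$.
\end{description}
Flat atoms have $\nu=1$, and Gaussian coefficients have $\nu=O(\sqrt L)$. Since $k_j$ and $q_j$ are only upper bounds, $\nu$ also absorbs moderate variations of the aspect ratio.

A $k\times q$ block with $k\ge q$ has about $1/q$ parameters per entry, so (H1) is a local form of the parameter count. For equal sizes it lets each entry belong to $\eps q$ blocks. It also forces $q_j\ge1/\eps$. Some restriction such as (H2) is needed, since two blocks with the same supports can be rotated into one another. Note that (H2) concerns pairs only. It allows every block to meet every other, and a small block to lie inside a much larger one.

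\section{Exact factorization and statistical dimension}\label{sec:main}

\subsection{Main result}

Let $N=\sum_j(k_j+q_j)$. For unit vectors $u$ and $v$, the distance to the nearest true block is measured by
\[
d(u,v)^2=\min_{j}\ \min_{\sigma=\pm1}\ \big(\|u-\sigma a_j\|_2^2+\|v-\sigma b_j\|_2^2\big)\ \in[0,4].
\]

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Assume (H0)--(H2) with
\begin{equation}\label{eq:eps}
\eps\le(C_0\,\nu L)^{-C_0}.
\end{equation}
Then with probability at least $1-1/m$, simultaneously for all weights $c_1,\dots,c_r>0$, the matrix $Z=\sum_jc_ja_jb_j\tp$ satisfies:
\begin{enumerate}
\item {\bf Exact factorization.} This decomposition attains $\Psi_\kappa(Z)$. It is the only one that does, up to reordering and to splitting a term into nonnegative multiples of itself.
\item {\bf Statistical dimension.} $\ \sdim(Z,\Psi_\kappa)\le C\nu^6\,N\log m$.
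\item {\bf Stability.} Suppose $\Psi_\kappa(\hat Z)\le\Psi_\kappa(Z)$, and let $\hat Z=\sum_i\hat c_iu_iv_i\tp$ be an optimal decomposition with unit vectors and $\hat c_i>0$. Then
\[
\sum_i\hat c_i\,f(u_i,v_i)\,d(u_i,v_i)^2\le C\nu^3\sqrt N\,\fro{\hat Z-Z}.
\]
\end{enumerate}
\end{theorem}

We have not tried to optimize $C_0$, and the value given by the proof is large.

\subsection{Dual certificates}\label{sec:cert}

Let $s_j=\operatorname{sign}(a_j)$ and $t_j=\operatorname{sign}(b_j)$, with $\operatorname{sign}(0)=0$. Define
\[
E_j=s_jb_j\tp+\sqrt\kappa\,a_jt_j\tp,\qquad
T_j=\{\alpha b_j\tp+a_j\beta\tp:\ \alpha\in\RR^{I_j},\ \beta\in\RR^{J_j}\}.
\]
The matrix $E_j$ is a subgradient of $\Psi_\kappa$ at $a_jb_j\tp$. We need one matrix that is a subgradient at all the blocks at once.

\begin{definition}
A matrix $Y$ is an \emph{$\eta$-certificate} if, with $H_j=Y-E_j$:
\begin{description}
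\item[(C1)] $H_j$ is orthogonal to $T_j$ for all $j$.
\item[(C2)] $\|H_jb_j\|_\infty\le\eta$, $\ \|H_j\tp a_j\|_\infty\le\eta\sqrt\kappa$ and $\op{(H_j)_{I_j,J_j}}\le\eta\sqrt{k_j}$ for all $j$.
\item[(C3)] For all unit vectors $u,v$ there is a set $S$ of blocks such that each of
\[
\Big|u\tp\Big(Y-\sum_{j\in S}E_j\Big)v\Big|,\qquad
\sum_{j\in S}\|u_{I_j}\|_1-\|u\|_1,\qquad
\sqrt\kappa\,\Big(\sum_{j\in S}\|v_{J_j}\|_1-\|v\|_1\Big)
\]
is at most $\eta f(u,v)$.
\end{description}
\end{definition}
In words, (C3) says that any rank-one test sees only a few nearly disjoint blocks, and that all the others add up to a small noise. We measure perturbations of a certificate with the norm
\[
\|W\|_\star=\max\Big\{2\Psi_\kappa^*(W),\ \max_j\|Wb_j\|_\infty,\ \kappa^{-1/2}\max_j\|W\tp a_j\|_\infty\Big\}.
\]
Set $\eta_0=1/(5000\,\nu^3)$ and $Y_0=\sum_jE_j$. Theorem~\ref{th:main} follows from three propositions, all stated under its assumptions.

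\begin{proposition}\label{prop:det}
If $Y$ is an $\eta_0$-certificate, then $a_j\tp Yb_j=f(a_j,b_j)$ for all $j$, and
\[
u\tp Yv\le\Big(1-\frac{\eta_0}{4}\,d(u,v)^2\Big)f(u,v)\qquad\text{for all unit vectors }u,v.
\]
\end{proposition}

\begin{proposition}\label{prop:interp}
With probability at least $1-1/(2m)$, the matrices $a_jb_j\tp$ are linearly independent, and there is a matrix $W$ such that $Y_0+W$ satisfies (C1), $\|W\|_\star\le\eta_0/4$ and $\fro{Y_0+W}^2\le32N$.
\end{proposition}

\begin{proposition}\label{prop:super}
With probability at least $1-1/(2m)$, $Y_0$ satisfies (C2) and (C3) with $\eta=\eta_0/4$.
\end{proposition}

Interpolating values and derivatives at the true atoms, and then treating near and far atoms separately, is the method used in super-resolution \citep{CF14,TBSR13,DP15}. It has also been applied to tensors \citep{LPST22,KP20}. The main difficulty here is Proposition~\ref{prop:interp}. The correction $W$ solves a linear system with almost $m_1m_2$ equations, whose matrix and right-hand side depend on the same signs. It must nevertheless be small against exponentially many sparse tests. We bound its Jacobian with respect to the signs and apply an inequality of \citet{Pisier86}. The Jacobian of each term of the Neumann series is controlled by certain norms of the previous term, and the same inequality bounds those norms. This closes an induction.

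\section{Learning matrices with many sparse factors}\label{sec:appl}

\subsection{Random supports and the counting limit}

\begin{corollary}\label{cor:random}
There is an absolute constant $C_1$ such that the following holds with $\Lambda=(C_1L)^{C_1}$. Let $q_j$ and $k_j=\kappa q_j$ be integers with
\[
\Lambda\le q_j\le m_2/\Lambda,\qquad k_j\le m_1/\Lambda,\qquad \sum_j(k_j+q_j)\le m_1m_2/\Lambda .
\]
Draw independent uniform supports $I_j,J_j$ of sizes $k_j,q_j$. On them, draw independent unit vectors, either uniform on the sphere or flat with random signs. Then the conclusions of Theorem~\ref{th:main} hold with probability at least $1-2/m$, with $\nu=C\sqrt L$ in the first case and $\nu=1$ in the second.
\end{corollary}

No method can go further by more than logarithmic factors. Indeed, the tuples of rank-one blocks with given supports form a manifold of dimension $\sum_j(k_j+q_j-1)$. The map that adds the blocks is analytic, so its rank is locally constant almost everywhere. If the dimension exceeds $m_1m_2$, almost every tuple therefore belongs to a continuum of tuples with the same sum and the same supports.

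For example, let $m_1=m_2=n$ and $k_j=q_j=\sqrt n$. The relaxation recovers $n^{3/2}/\mathrm{polylog}\,n$ blocks, and a typical entry is then a sum of $\sqrt n/\mathrm{polylog}\,n$ terms.

\subsection{The $(k,q)$-SVD}

\begin{corollary}\label{cor:kq}
Let the $a_jb_j\tp$ be flat $k\times q$ atoms with random signs, where $k\ge q$. Assume (H1) and (H2) with $\eps\le(C_0L)^{-C_0}$. With probability at least $1-1/m$, for all positive weights, \eqref{eq:model} is the unique $(k,q)$-SVD of $Z$ in the sense of Theorem~\ref{th:main}, and
\[
\sdim(Z,\Okq)\le C\,r\,(k+q)\log m .
\]
\end{corollary}
When $\log m_1$ and $\log m_2$ are comparable, this is the rate conjectured by \citet{ROV14}. The constant does not depend on the overlaps within the stated range.

\subsection{Compressed sensing and denoising}

Suppose that we observe $n\ge C\nu^6N\log m$ independent Gaussian linear measurements of a matrix $Z$ as in Theorem~\ref{th:main}. By \citet[Corollary 3.3]{CRPW12}, minimizing $\Psi_\kappa$ under these constraints returns $Z$ with probability at least $1-e^{-n/C}$. By the first part of the theorem it also returns every block.

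If instead we observe $Z+\sigma G$, the projection $\hat Z$ on the ball $\{\Psi_\kappa\le\Psi_\kappa(Z)\}$ satisfies $\E\fro{\hat Z-Z}^2\le C\nu^6\sigma^2N\log m$ \citep[Proposition 4]{CJ13}, and the third part applies to its factors.

By contrast, at a matrix with full rank and no zero entry, the $\ell_1$ norm, the trace norm and their positive combinations are differentiable. Their statistical dimension there is $m_1m_2-1/2$.

\subsection{Sparse PCA}

Consider a $p\times p$ covariance matrix $\Sigma=\sum_jc_ja_ja_j\tp+D$, where $c_j>0$ and $D$ is an unknown diagonal matrix. The unit vectors $a_j$ have supports $I_j$ and random signs. Split the variables uniformly at random into three groups $V_1,V_2,V_3$.

\begin{corollary}\label{cor:pca}
Let $\eps\le(C\nu\log p)^{-C}$ for a large enough $C$. Assume that $k_j\ge\max(|I_j|,1/\eps)$ and $\|a_j\|_\infty\le\nu/\sqrt{k_j}$ for all $j$, that $|I_i\cap I_j|\le\eps\sqrt{k_ik_j}$ for $i\ne j$, and that $\sum_{j:\,x,y\in I_j}1/k_j\le\eps$ for $x\ne y$. With probability at least $1-3/p$, the $\Psi_1$-optimal decompositions of the submatrices of $\Sigma$ on $V_1\times V_1^c$ and $V_2\times V_2^c$ determine all the terms $c_ja_ja_j\tp$.
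\end{corollary}
Thus $p^2/(k\,\mathrm{polylog}\,p)$ factors of sparsity $k$ can be read off the covariance of $p$ variables, without knowing $k$ or the number of factors.

\subsection{Computational cost}

Evaluating the dual of $\Okq$ is NP-hard \citep{ROV14}. We know no polynomial-time algorithm for $\Psi_\kappa$, and the hardness results for a single sparse component \citep{BR13} suggest that none exists. What the relaxation removes is the joint search over $r$ blocks: the only nonconvex subproblem left is the rank-one maximization that defines the dual norm. For instance, the program in Corollary~\ref{cor:kq} is a semidefinite program with $\binom{m_1}{k}\binom{m_2}{q}$ small blocks, whatever the value of $r$.

\section{Conclusion}

A single explicit norm recovers sparse factorizations with blocks of many unknown sizes, under deterministic conditions on the supports, and within logarithmic factors of the parameter count.

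Several restrictions remain. The signs are random, which excludes nonnegative factors. The blocks share an approximate aspect ratio and have at least polylogarithmic size. Their pairwise overlaps are inverse polylogarithmic rather than a small constant. Removing these restrictions, and finding the correct power of the logarithm in \eqref{eq:eps}, are open problems.

\appendix

\section{From certificates to exact factorization (proofs of Proposition~\ref{prop:det} and Theorem~\ref{th:main})}

\subsection{Preliminaries}

By (H0) we have $|I_j|\ge k_j/\nu^2$, $|J_j|\ge q_j/\nu^2$, and
\begin{equation}\label{eq:basic}
\|a_j\|_1\ge\frac{\sqrt{k_j}}\nu,\qquad \sqrt\kappa\,\|b_j\|_1\ge\frac{\sqrt{k_j}}\nu,\qquad |E_j(x,y)|\le\frac{2\nu}{\sqrt{q_j}} .
\end{equation}
Summing (H1) over the entries gives $\sum_jk_j\le\eps\nu^4m_1m_2\le m^2/4$. So $r$, every $k_j$ and the total number of signs are at most $m^2$. Moreover $m\ge|J_j|\ge1/(\eps\nu^2)$. Taking $C_0$ large, we may thus assume that $\nu^2\le m$ and that $m$ exceeds any given absolute constant.

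For a random variable $V$ in a normed space we write $\Lp{V}{p}=(\E\|V\|^p)^{1/p}$.

\begin{lemma}\label{lem:gauss}
For fixed signs and $p\ge1$, we have $\Lp{\,\|G\|_\star}{p}\le C\sqrt{L+p}$.
\end{lemma}
\begin{proof}[Lemma~\ref{lem:gauss}]
Since $f\ge2$ on unit vectors, $\|\cdot\|_\star\le\fro{\cdot}$. By Gaussian concentration it suffices to bound the median by $C\sqrt L$.

The norm $\op{G_{I,J}}$ exceeds $\sqrt{|I|}+\sqrt{|J|}+z$ with probability at most $e^{-z^2/2}$ \citep{DS01}. By a union bound, with probability at least $3/4$ we have $\op{G_{I,J}}\le C\sqrt{L(|I|+|J|)}$ for all $I,J$. Given a unit vector $u$, sort its entries by magnitude and cut them into groups of size $K=\lceil\|u\|_1^2\rceil\le2\|u\|_1^2$. The Euclidean norms of the groups add up to at most $1+\|u\|_1/\sqrt K\le2$. Doing the same for $v$ gives $\Psi_\kappa^*(G)\le C\sqrt L$. The other terms of $\|G\|_\star$ are maxima of at most $m^3$ Gaussian variables of variance at most $1$.
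\end{proof}

\subsection{Proofs}

\begin{proof}[Proposition~\ref{prop:det}]
By (C1), $a_j\tp Yb_j=a_j\tp E_jb_j=f(a_j,b_j)$. Write $\eta=\eta_0$. For unit vectors $u,v$, let $F=f(u,v)$, let $S$ be given by (C3), and put
\[
\sigma_j=\|u_{I_j}\|_1\le\sqrt{k_j},\qquad \tau_j=\sqrt\kappa\,\|v_{J_j}\|_1\le\sqrt{k_j}.
\]

\emph{Step 1: a global bound.} By \eqref{eq:basic},
\begin{equation}\label{eq:single}
|u\tp E_jv|\le2\nu\,\sigma_j\tau_j/\sqrt{k_j}\le2\nu\min(\sigma_j,\tau_j).
\end{equation}
Let $f_1=\|u\|_1\|v\|_2$ and $f_2=\sqrt\kappa\|u\|_2\|v\|_1$. Summing over $S$ and using (C3) gives $|u\tp Yv|\le2\nu\min(f_1,f_2)+3\nu\eta(f_1+f_2)$. By homogeneity, for all vectors $u,v$,
\begin{equation}\label{eq:global}
|u\tp Yv|\le3\nu\min(f_1+\eta f_2,\ f_2+\eta f_1).
\end{equation}

\emph{Step 2: near-maximizers are close to a block.} Since $d^2\le4$, the claim holds if $u\tp Yv\le(1-\eta)F$. Otherwise (C3) gives
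\[
\sum_{j\in S}u\tp E_jv\ge(1-2\eta)F,\qquad \sum_{j\in S}(\sigma_j+\tau_j)\le(1+2\eta)F .
\]
Hence some $i\in S$ satisfies $u\tp E_iv\ge(1-4\eta)(\sigma_i+\tau_i)>0$. We drop the index $i$ from now on. By \eqref{eq:single}, $\min(\sigma,\tau)\ge(\sigma+\tau)/(4\nu)$. Since $u\tp Ev\le\sigma|\inr{b,v}|+\tau|\inr{a,u}|$, we get
\[
(1-|\inr{a,u}|)+(1-|\inr{b,v}|)\le16\nu\eta\le\delta^2/2,\qquad\text{where }\delta=1/(12\nu).
\]
Replacing $(u,v)$ by $(-u,-v)$ if needed, we may assume $\|u-a\|_2\le\delta$. Then \eqref{eq:basic} gives $\inr{s,u}\ge\sqrt k/\nu-\delta\sqrt k\ge\sqrt k/(2\nu)$. In the same way $\sqrt\kappa\inr{t,v}$ has the sign of $\inr{b,v}$, and absolute value at least $\sqrt k/(2\nu)$. This sign is positive because $u\tp Ev>0$. Hence $u'=u-a$ and $v'=v-b$ satisfy
\[
D^2:=\|u'\|_2^2+\|v'\|_2^2\le\delta^2 .
\]

\emph{Step 3: the local inequality.} Write $u'=u_1+u_2$ and $v'=v_1+v_2$, where $u_1=u'_I$ and $v_1=v'_J$. Let $\omega=\|u_2\|_1+\sqrt\kappa\|v_2\|_1$. Then
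\begin{align*}
F-u\tp Ev&=\big(\|u\|_1-\inr{s,u}\big)+\sqrt\kappa\big(\|v\|_1-\inr{t,v}\big)+\tfrac12\inr{s,u}\|v'\|_2^2+\tfrac12\sqrt\kappa\inr{t,v}\|u'\|_2^2\\
&\ge\omega+\frac{\sqrt k}{4\nu}D^2 .
\end{align*}
By (C1), and because $E$ is supported on $I\times J$,
\[
u\tp Hv=u_2\tp Hb+a\tp Hv_2+u_1\tp Hv_1+u_2\tp Yv'+u_1\tp Yv_2 .
\]
By (C2) the first three terms add up to at most $\eta\omega+\eta\sqrt kD^2/2$. For the last two we use \eqref{eq:global}, with $\|u_1\|_1\le\sqrt k\|u'\|_2$ and $\sqrt\kappa\|v_1\|_1\le\sqrt k\|v'\|_2$:
\begin{align*}
|u_2\tp Yv'|&\le3\nu\delta\|u_2\|_1+3\nu\eta\big(\sqrt kD^2/2+\delta\omega\big),\\
|u_1\tp Yv_2|&\le3\nu\delta\sqrt\kappa\|v_2\|_1+3\nu\eta\sqrt kD^2/2 .
\end{align*}
Altogether $|u\tp Hv|\le\omega/2+4\nu\eta\sqrt kD^2\le\omega/2+\sqrt kD^2/(8\nu)$. Since $F\le2\sqrt k+\omega$,
\[
F-u\tp Yv\ge\frac\omega2+\frac{\sqrt k}{8\nu}D^2\ge\frac{D^2}{16\nu}F\ge\frac{\eta}{4}\,d(u,v)^2F .
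\]
\end{proof}

\begin{proof}[Theorem~\ref{th:main}]
We have $\op{W_{I_j,J_j}}\le2\sqrt{k_j}\,\Psi_\kappa^*(W)$ for every $W$. Adding $W$ to a matrix therefore increases the constant in (C2) and (C3) by at most $\|W\|_\star$. On the events of Propositions~\ref{prop:interp} and~\ref{prop:super}, $Y=Y_0+W$ is thus an $(\eta_0/2)$-certificate. It does not depend on the weights.

For the first claim, Proposition~\ref{prop:det} gives $\Psi_\kappa^*(Y)\le1$, so
\[
\Psi_\kappa(Z)\le\sum_jc_jf(a_j,b_j)=\inr{Y,Z}\le\Psi_\kappa(Z).
\]
Hence \eqref{eq:model} is optimal, and $Y\in\partial\Psi_\kappa(Z)$. The same holds for any $\eta_0$-certificate. In any optimal decomposition, each nonzero term satisfies $u_i\tp Yv_i=f(u_i,v_i)$, and is therefore a positive multiple of some $a_jb_j\tp$. Linear independence determines the weights.

For the second claim, let $T=\sum_jT_j$ and write $G=G_T+G_\perp$ with $G_T\in T$ and $G_\perp\in T^\perp$. Put $\lambda=2\|G_\perp\|_\star/\eta_0$. Then $Y+G_\perp/\lambda$ is an $\eta_0$-certificate, so $\lambda Y+G_\perp\in\RR_+\partial\Psi_\kappa(Z)$. By Jensen's inequality and Lemma~\ref{lem:gauss}, $\E\|G_\perp\|_\star^2\le\E\|G\|_\star^2\le CL$. Therefore
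\[
\sdim(Z,\Psi_\kappa)\le\E\fro{G_T-\lambda Y}^2\le2\dim T+2\fro{Y}^2\,\E\lambda^2\le C\nu^6NL .
\]

For the third claim, Proposition~\ref{prop:det} gives
\[
\frac{\eta_0}4\sum_i\hat c_if(u_i,v_i)\,d(u_i,v_i)^2\le\Psi_\kappa(\hat Z)-\inr{Y,\hat Z}\le\inr{Y,Z-\hat Z}\le\sqrt{32N}\,\fro{Z-\hat Z}.
\]
\end{proof}

\section{The interpolating correction (proof of Proposition~\ref{prop:interp})}

We set up a Neumann series in Section~\ref{sec:neumann} and compare functions of the signs with Gaussian vectors in Section~\ref{sec:compare}. Section~\ref{sec:step} controls one step of the series, and Section~\ref{sec:sum} sums it.

From now on, $A\lesssim B$ means $A\le(C\nu L)^CB$ for an absolute constant $C$. We fix $l_0=\lceil5L\rceil$ and $\bar p=3L(l_0+2)$. For $1\le p\le\bar p$, define $p^+\in(p,\infty]$ by $1/p^+=1/p-1/\bar p$. All bounds below are uniform over this range of $p$.

\subsection{Preliminaries and notations}\label{sec:neumann}

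Let $\mathcal U=\bigoplus_j\RR^{I_j}$ and $\mathcal V=\bigoplus_j\RR^{J_j}$. For $\alpha,\alpha'\in\mathcal U$ and $\beta,\beta'\in\mathcal V$, define
\[
\Gamma(\alpha,\beta)=\sum_j\frac{\alpha_j\beta_j\tp}{\sqrt{k_j}},\qquad
\cF(\alpha,\beta,\alpha',\beta')=\sum_{i\ne j}\frac{\inr{\alpha_i,\alpha'_j}\inr{\beta_i,\beta'_j}}{\sqrt{k_ik_j}} .
\]
We call $\alpha^*=(\sqrt{k_j}\,a_j)_j$ and $\beta^*=(\sqrt{k_j}\,b_j)_j$ the \emph{base vectors}. For $X=(\alpha,\beta)$ let
\[
\cT_jX=\alpha_jb_j\tp+a_j\beta_j\tp,\qquad \cT X=\sum_j\cT_jX=\Gamma(\alpha,\beta^*)+\Gamma(\alpha^*,\beta),\qquad \Delta=\sum_{i\ne j}\cT_j^*\cT_i .
\]
Then, with $X'=(\alpha',\beta')$,
\begin{equation}\label{eq:delta}
\inr{X',\Delta X}=\cF(\alpha,\beta^*,\alpha',\beta^*)+\cF(\alpha,\beta^*,\alpha^*,\beta')+\cF(\alpha^*,\beta,\alpha',\beta^*)+\cF(\alpha^*,\beta,\alpha^*,\beta').
\end{equation}
Let $\Pi$ be the orthogonal projector that replaces each $\alpha_j$ by $\alpha_j-a_ja_j\tp\alpha_j$ and keeps $\beta$. The orthogonal projector on $T_j$ is $P_j=\cT_j\Pi\cT_j^*$. Put
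\[
X^0=(s,\sqrt\kappa\,t),\qquad X^l=(-\Pi\Delta)^lX^0,
\]
where $s=(s_j)_j$ and $t=(t_j)_j$. Note that $\cT_jX^0=E_j$. If $\op\Delta<1$, the sum $X=\sum_{l\ge0}X^l$ satisfies $X+\Pi\Delta X=X^0$. Hence $P_j\cT X=\cT_j(X+\Pi\Delta X)=E_j$. This shows that
\begin{equation}\label{eq:W}
\cT X=Y_0+W\quad\text{satisfies (C1), where}\quad W=\sum_{l\ge1}\cT X^l .
\end{equation}

Let $\mu$ index the signs. For a function $U$ of the signs, let $D_\mu U=(U-U^\mu)/2$, where $U^\mu$ is the value of $U$ after flipping sign $\mu$. For a bilinear map $\Phi$,
\begin{equation}\label{eq:product}
D_\mu\Phi(U,V)=\Phi(D_\mu U,V)+\Phi(U,D_\mu V)-2\Phi(D_\mu U,D_\mu V).
\end{equation}
If $U$ takes values in a Euclidean space, let $D_sU$ and $D_tU$ be the matrices whose columns are the $D_\mu U$, with $\mu$ ranging over the signs in $s$ and in $t$ respectively. Define the random variable
\[
\Lip(U)=\max\big(\op{D_sU},\ \kappa^{-1/2}\op{D_tU}\big).
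\]
We have $\Lip(X^0)=1$, and by (H0) both base vectors have $\Lip\le\nu$.

We call $U$ \emph{odd} if it changes sign under $s\mapsto-s$, and then set $w_U=1$. We call it \emph{even} if it is invariant under $s\mapsto-s$ and has mean zero, and then set $w_U=\sqrt\kappa$. A \emph{field} is a function $X=(\alpha,\beta)$ of the signs such that:
\begin{itemize}
\item the flip $s\mapsto-s$ sends $(\alpha,\beta)$ to $(-\alpha,\beta)$;
\item for each $j$, the flip $(s_j,t_j)\mapsto(-s_j,-t_j)$ changes the sign of $(\alpha_j,\beta_j)$ and leaves the other blocks unchanged.
\end{itemize}
The first component of a field is odd and the second is even. Both $X^0$ and $(\alpha^*,\beta^*)$ are fields. If $X$ is a field, each $\cT_iX$ is odd and is invariant under the flips of the second kind. It follows that $\Delta X$ and $\Pi X$ are fields, and so is every $X^l$.

We use three standard inequalities. In them $\zeta$ is a vector of fresh independent signs.
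\begin{description}
\item[(P)] \citep{Pisier86} If $V$ is a function of $n\ge2$ independent signs with values in any normed space, and $p\ge1$, then $\Lp{V-\E V}{p}\le C\log n\,\Lp{\sum_\mu\zeta_\mu D_\mu V}{p}$.
\item[(G)] For a fixed matrix $M$ and a linear map $\Phi$ into a normed space, $\Lp{\Phi(M\zeta)}{p}\le2\op M\Lp{\Phi(G)}{p}$. This follows from two uses of Jensen's inequality, one to replace the signs by Gaussian variables and one to increase the covariance.
\item[(K)] For fixed matrices $M_\mu$ with at most $n$ rows and columns, $\Lp{\op{\sum_\mu G_\mu M_\mu}}{p}$ is at most $C\sqrt{p+\log n}$ times the larger of $\op{\sum_\mu M_\mu M_\mu\tp}^{1/2}$ and $\op{\sum_\mu M_\mu\tp M_\mu}^{1/2}$ \citep{LP91}.
\end{description}
A \emph{flattening} of a tensor is the matrix obtained by splitting its slots into row slots and column slots. We use (K) in the following iterated form \citep{HP93,BLNH25}. Take a tensor of size $m^{O(1)}$, fill one or two slots with independent Gaussian vectors, and split the remaining slots into rows and columns. The $L^{\bar p}$ norm of the operator norm of the resulting matrix is $\lesssim$ the largest operator norm of a flattening that extends this splitting.

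\subsection{Comparison with Gaussian vectors}\label{sec:compare}

\begin{lemma}\label{lem:compare}
Let $U$ be odd or even, and let $A$ be a base vector.
\begin{enumerate}
\item For a linear map $\Phi$ into a normed space, $\Lp{\Phi(U)}{p}\lesssim w_U\Lp{\Lip(U)}{p}\Lp{\Phi(G)}{p}$. If $U$ is odd, this also holds conditionally on $t$.
\item For a bilinear map $\Phi$ into a normed space with $\E\,\Phi(U,A)=0$,
\[
\Lp{\Phi(U,A)}{p}\lesssim w\,\Lp{\Lip(U)}{p^+}\Lp{\Phi(G,G')}{\bar p},
\]
where $w=\kappa$ if $U$ and $A$ are both even, and $w=\sqrt\kappa$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}[Lemma~\ref{lem:compare}]
For the first claim with $U$ odd, apply (P) to the signs $s$ conditionally on $t$, and then (G). With $U$ even, apply (P) to all the signs. The matrix of derivatives then has norm at most $\sqrt{2\kappa}\Lip(U)$.

For the second claim, suppose first that one of $U,A$ is odd and the other is even. Then $\Phi(U,A)$ is odd. We apply (P) to $s$ conditionally on $t$, and set $w_0=1$. In the other cases we apply (P) to all the signs, and set $w_0=\sqrt{2\kappa}$. Write $D_\zeta=\sum_\mu\zeta_\mu D_\mu$, the sum being over the signs used. The matrix of derivatives of $U$ has norm at most $w_0\Lip(U)$, and that of $A$ has norm at most $\nu\min(w_0,w_A)$. By \eqref{eq:product} there are three terms to bound. Let $B=\Lp{\Phi(G,G')}{\bar p}$.

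The first term is $\Phi(D_\zeta U,A)$. Given the original signs, (G) bounds its $L^p$ norm by $2w_0\Lip(U)\psi(A)$, where $\psi(z)=\Lp{\Phi(G,z)}{\bar p}$ is a seminorm. The vector $A$ is a diagonal matrix of norm at most $\nu w_A$ applied to a vector of signs. So (G) gives $\Lp{\psi(A)}{\bar p}\le2\nu w_AB$. By H\"older's inequality this term is $\lesssim w_0w_A\Lp{\Lip(U)}{p^+}B$.

The second term is $\Phi(U,D_\zeta A)$. Given the original signs, (G) bounds its $L^p$ norm by $2\nu w_0\psi'(U)$, where $\psi'(z)=\Lp{\Phi(z,G')}{\bar p}$. By the first claim this term is $\lesssim w_0w_U\Lp{\Lip(U)}{p}B$.

For the third term, let $\zeta'$ be another vector of independent signs. Then
\[
\sum_\mu\zeta_\mu\Phi(D_\mu U,D_\mu A)=\E_{\zeta'}\,\Phi(D_{\zeta\zeta'}U,D_{\zeta'}A),
\]
and the entrywise product $\zeta\zeta'$ is independent of $\zeta'$. Jensen's inequality and two uses of (G) show that this term is $\lesssim w_0w_A\Lp{\Lip(U)}{p}B$.

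In all cases $w_0\max(w_U,w_A)\le\sqrt2\,w$.
\end{proof}

\begin{lemma}\label{lem:form}
Let $U$ be a component of a field, and let $A,A'$ be base vectors.
\begin{enumerate}
\item Fill two slots of $\cF$ with $U$ and $A$. The operator norm of the remaining bilinear form has $L^p$ norm $\lesssim\sqrt\eps\,\Lp{\Lip(U)}{p^+}$.
\item Fill one slot of $\cF$ with $A'$, and choose a second slot that can hold $A$. Group this second slot with one of the two others, against the last one. The operator norm of the resulting matrix has $L^{\bar p}$ norm $\lesssim\sqrt\eps/w_A$.
\end{enumerate}
In particular $\Lp{\op\Delta}{\bar p}\lesssim\sqrt\eps$.
\end{lemma}
\begin{proof}[Lemma~\ref{lem:form}]
The nonzero coefficients of $\cF$ equal $(k_ik_j)^{-1/2}$. They are at the positions $((i,x),(i,y),(j,x),(j,y))$ with $i\ne j$, $x\in I_i\cap I_j$ and $y\in J_i\cap J_j$. Each flattening is block diagonal with respect to the indices shared by its two sides. We bound each diagonal block by its Frobenius norm, using $k_j=\kappa q_j$:
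\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Row slots & Shared indices & Bound on the squared norm & By\\
\hline\hline
$\{1\}$ & $i,x$ & $(q_i/k_i)(\eps/\kappa)=\eps/\kappa^2$ & (H1)\\
$\{2\}$ & $i,y$ & $\eps/\kappa$ & (H1)\\
$\{1,2\}$ & $x,y$ & $(\eps/\kappa)^2$ & (H1)\\
$\{1,3\}$ & $i,j$ & $|I_i\cap I_j|\,|J_i\cap J_j|/(k_ik_j)\le\eps^2/\kappa$ & (H2)\\
$\{1,4\}$ & $i,j,x,y$ & $(\eps/\kappa)^2$ & (H1)\\
\hline
\end{tabular}
\end{center}
The cases $\{3\}$ and $\{4\}$ are the same as $\{1\}$ and $\{2\}$. Thus every flattening has norm at most $\sqrt{\eps/\kappa}$, and those that separate slot $1$ from slot $3$ have norm at most $\sqrt\eps/\kappa$.

In the first claim, the form has mean zero. If one of $U,A$ is odd and the other is even, this is because the form is odd. Otherwise its coefficients are multiples of $\inr{U_i,A_j}$ with $i\ne j$, and these change sign when $(s_j,t_j)$ is flipped. We apply the second part of Lemma~\ref{lem:compare} and then (K). The weight $w$ equals $\kappa$ only when slots $2$ and $4$ are filled, and in that case all the relevant flattenings separate slot $1$ from slot $3$.

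In the second claim, (G) and (K) bound the norm by $w_{A'}$ times a flattening norm. The product $w_Aw_{A'}$ is at most $\sqrt\kappa$ unless the slots of $A$ and $A'$ are $2$ and $4$. In that case it equals $\kappa$, and slots $1$ and $3$ are again separated.

The bound on $\Delta$ follows from \eqref{eq:delta} and the first claim, with $U$ a base vector and $p^+=\infty$.
\end{proof}

\subsection{One step of the series}\label{sec:step}

\begin{lemma}\label{lem:step}
For every field $X$,
\begin{align}
\Lp{\Lip(\Pi\Delta X)}{p}&\lesssim\sqrt\eps\,\Lp{\Lip(X)}{p^+},\label{eq:s1}\\
\Lp{\Lip(\cT X)}{p}&\lesssim\Lp{\Lip(X)}{p^+},\label{eq:s2}\\
\Lp{\,\|\cT X\|_\star}{p}&\lesssim\Lp{\Lip(\cT X)}{p^+}.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}[Lemma~\ref{lem:step}]
Let $z$ be a unit vector indexed either by the signs in $s$ or by the signs in $t$. Put $w_z=1$ in the first case and $w_z=\sqrt\kappa$ in the second. For a base vector $A$, the vectors $D_\mu A$ are orthogonal and have norm at most $\nu w_A$. Hence, for any $U$,
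\begin{equation}\label{eq:second}
\Big\|\sum_\mu z_\mu\,D_\mu U\otimes D_\mu A\Big\|_2\le\nu w_A\,w_z\Lip(U).
\end{equation}

\emph{The map $\Delta$.} By \eqref{eq:delta}, $\Delta X$ is a sum of four terms $\Phi(U,A,A')$. Here $U$ is a component of $X$, $A$ and $A'$ are base vectors, and $\Phi$ is $\cF$ with its remaining slot viewed as the output. In $\cF$ the slots of $A$ and $A'$ involve different blocks, so $\Phi(\cdot,D_\mu A,D_\mu A')=0$. Therefore
\begin{align*}
D_\mu\Phi(U,A,A')={}&\Phi(D_\mu U,A,A')+\Phi(U,D_\mu A,A')+\Phi(U,A,D_\mu A')\\
&-2\Phi(D_\mu U,D_\mu A,A')-2\Phi(D_\mu U,A,D_\mu A').
\end{align*}
The first line contributes to $\Lip(\Delta X)$ at most
\[
\op{\Phi(\cdot,A,A')}\Lip(U)+\nu\op{\Phi(U,\cdot,A')}+\nu\op{\Phi(U,A,\cdot)},
\]
and the first part of Lemma~\ref{lem:form} applies to these three forms. By \eqref{eq:second}, the fourth term contributes at most $2\nu w_A\Lip(U)$ times the operator norm in the second part of that lemma. The fifth term is the same with $A$ and $A'$ exchanged. H\"older's inequality now gives $\Lp{\Lip(\Delta X)}{p}\lesssim\sqrt\eps\,\Lp{\Lip(X)}{p^+}$.

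\emph{The map $\Pi$.} Let $M_j=a_ja_j\tp$, which depends only on $s_j$. For $\mu=(j,x)$,
\[
D_\mu M_j=a_j(x)\,(e_xa_j\tp+a_je_x\tp)-2a_j(x)^2e_xe_x\tp ,
\]
where $e_x$ is a coordinate vector. Let $z_j$ be the part of $z$ indexed by $s_j$. Then
\[
\Big\|\sum_xz_{j,x}D_{j,x}M_j\Big\|_{\mathrm{op}}\le\frac{4\nu\|z_j\|_2}{\sqrt{k_j}},\qquad
\sum_x|z_{j,x}|\,\op{D_{j,x}M_j}\le4\|z_j\|_2 .
\]
Apply \eqref{eq:product} to $M_j\alpha_j$ and sum the squares over $j$. For any field $X=(\alpha,\beta)$ this gives
\[
\Lip(\Pi X)\le C\Lip(X)+C\nu\max_j\|\alpha_j\|_2/\sqrt{k_j}.
\]
By the first part of Lemma~\ref{lem:compare}, the last maximum has $L^p$ norm $\lesssim\Lp{\Lip(X)}{p}$. Applying this to the field $\Delta X$ proves \eqref{eq:s1}.

\emph{The map $\cT$.} The tensor $\Gamma$ has coefficients $k_j^{-1/2}$ at the positions $((j,x),(j,y),(x,y))$. The flattenings that isolate its first, second and third slot have norms at most $\kappa^{-1/2}$, $1$ and $\sqrt{\eps/\kappa}$. By (K), $\op{\Gamma(G,\cdot)}$ and $\sqrt\kappa\op{\Gamma(\cdot,G)}$ have $L^{\bar p}$ norms $\lesssim1$. By the first part of Lemma~\ref{lem:compare}, every field $X=(\alpha,\beta)$, including $(\alpha^*,\beta^*)$, satisfies
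\[
\Lp{\op{\Gamma(\alpha,\cdot)}+\op{\Gamma(\cdot,\beta)}}{p}\lesssim\Lp{\Lip(X)}{p}.
\]
By \eqref{eq:product} and \eqref{eq:second},
\[
\Lip(\Gamma(\alpha,\beta^*))\le\op{\Gamma(\cdot,\beta^*)}\Lip(\alpha)+\nu\op{\Gamma(\alpha,\cdot)}+2\nu\sqrt\eps\Lip(\alpha).
\]
The same bound holds for $\Gamma(\alpha^*,\beta)$ with the two slots exchanged. H\"older's inequality gives \eqref{eq:s2}.

\emph{The norm $\|\cdot\|_\star$.} The matrix $V=\cT X$ is odd. The first two terms of $\|V\|_\star$ are seminorms that do not depend on $s$. They are bounded by the first part of Lemma~\ref{lem:compare}, conditionally on $t$, together with Lemma~\ref{lem:gauss}. For the third term, let $\Phi(V,\alpha)=(V\tp\alpha_j/\sqrt{k_j})_j$, with the supremum norm. Flipping $(s_j,t_j)$ preserves $V$ and changes the sign of $\alpha_j^*$, so $\E\,\Phi(V,\alpha^*)=0$. Each of the at most $m^3$ entries of $\Phi(G,G')$ is a Gaussian chaos of degree two with variance at most $1$, so $\Lp{\Phi(G,G')}{\bar p}\lesssim1$. The second part of Lemma~\ref{lem:compare}, with $w=\sqrt\kappa$, completes the proof of \eqref{eq:s3}.
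\end{proof}

\subsection{Summing the series}\label{sec:sum}

\begin{proof}[Proposition~\ref{prop:interp}]
Let $\theta=(C\nu L)^C\sqrt\eps$ be the factor in \eqref{eq:s1}. For $C_0$ large, $\theta\le1/2$. Since $\Lip(X^0)=1$ and $(\bar p/l)^+=\bar p/(l-1)$, induction gives
\[
\Lp{\Lip(X^l)}{\bar p/l}\le\theta^l\qquad(1\le l\le l_0).
\]
By \eqref{eq:s2} and \eqref{eq:s3}, $\|\cT X^l\|_\star$ has $L^{\bar p/(l+2)}$ norm $\lesssim\theta^l$, and $\bar p/(l+2)\ge3L$. A random variable exceeds $e$ times its $L^{3L}$ norm with probability at most $m^{-3}$. So, for $C_0$ large, with probability at least $1-2m^{-3}$,
\[
\sum_{l=1}^{l_0}\|\cT X^l\|_\star\le\frac{\eta_0}8\qquad\text{and}\qquad\op\Delta\le\frac1e .
\]
On this event $\op{\cT}^2\le2+\op\Delta\le4$. Also $\|X^0\|_2^2\le2\sum_jk_j\le m^2$. Hence
\[
\sum_{l>l_0}\|\cT X^l\|_\star\le\sum_{l>l_0}\fro{\cT X^l}\le2m\sum_{l>l_0}e^{-l}\le2m^{-4}\le\frac{\eta_0}8,
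\]
where we used $\nu^2\le m$. Thus the matrix $W$ of \eqref{eq:W} satisfies $\|W\|_\star\le\eta_0/4$, and $\fro{Y_0+W}^2\le16\|X^0\|_2^2\le32N$.

Finally, for $X=((\lambda_ja_j)_j,0)$ we have
\[
\Big\|\sum_j\lambda_ja_jb_j\tp\Big\|_{\mathrm{Fro}}^2=\|\lambda\|_2^2+\inr{X,\Delta X}\ge\tfrac12\|\lambda\|_2^2,
\]
which proves linear independence.
\end{proof}

\section{A rank-one test sees few blocks (proof of Proposition~\ref{prop:super})}

\subsection{Tests by sign vectors}

Let $R$ be the smallest power of two larger than $C_2(\nu L)^8$, where $C_2$ is a large absolute constant, and let $M=16RL^2$. For $C_0$ large, \eqref{eq:eps} gives
\begin{equation}\label{eq:R}
\sqrt\eps\,RM^3\le\eta_0/4 .
\end{equation}
For a power of two $q$, the \emph{class} $\cC$ consists of the blocks with $q/2<q_j\le q$. We write $k=\kappa q$. There are at most $4L$ nonempty classes, and for each of them $q\ge1/\eps\ge RM$. For a set $S$ of blocks let $Y_S=\sum_{j\in S}E_j$.

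For a class $\cC$ and a set of rows $I$ with $|I|>k/R$, define
\[
S(I)=\{j\in\cC:\ |I\cap I_j|>|I|/R\}.
\]
Then $|S(I)|<2R$. Indeed, inclusion--exclusion and (H2), applied to $2R$ such blocks, would give $|I|>2|I|-2R^2\eps k$, which contradicts $|I|>k/R$.

A \emph{sign vector} is a nonzero vector with entries in $\{0,\pm1\}$.

\begin{lemma}\label{lem:tests}
With probability at least $1-m^{-2}$, the following holds for every class $\cC$ and all sign vectors $u,v$, where $I$ is the support of $u$ and $\vartheta=C\nu L/\sqrt R$.
\begin{enumerate}
\item If $|I|\le k/R$, then $|u\tp Y_\cC v|\le\vartheta f(u,v)$.
\item If $|I|>k/R$, then $|u\tp Y_{\cC\setminus S}\,v|\le\vartheta f(u,v)$ for every $S\supset S(I)$ with $|S|\le M$.
\end{enumerate}
\end{lemma}
\begin{proof}[Lemma~\ref{lem:tests}]
Let $J$ be the support of $v$, and put $g_j(v)=\inr{b_j,v}^2+\nu^2\inr{t_j,v}^2/q_j$. We have
\[
u\tp E_jv=\sum_{x\in I\cap I_j}s_j(x)u(x)\big[\inr{b_j,v}+\sqrt\kappa\,|a_j(x)|\inr{t_j,v}\big].
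\]
Given $t$, the variable $u\tp Y_{\cC\setminus S}\,v$ is therefore a weighted sum of independent signs, with variance at most
\begin{equation}\label{eq:var}
2\sum_{j\in\cC\setminus S}|I\cap I_j|\,g_j(v).
\end{equation}

\emph{Step 1: the signs $t$.} The variables $g_j(v)$ are independent. Each is a sum of two squares of weighted sums of signs, of variance at most $\rho_j=\nu^2|J\cap J_j|/q_j$. Hence $\E e^{\lambda g_j(v)}\le e^{4\lambda\rho_j}$ when $0\le\lambda\rho_j\le1/8$. For $j\in\cC$ we have $\rho_j\le\rho:=2\nu^2\min(1,|J|/q)$.

Let $\cX$ be a set of at most $R$ rows, and let $\cC_\cX=\{j\in\cC:I_j\cap\cX\ne\emptyset\}$. By (H1), $\sum_{j\in\cC_\cX}\rho_j\le\nu^2R\eps|J|$. Taking $\lambda=1/(8\rho)$ gives, with probability at least $1-e^{-z}$,
\[
\sum_{j\in\cC_\cX}g_j(v)\le4\nu^2R\eps|J|+8\rho z .
\]
Take $z=C(|J|+R)L$ and a union bound over $\cC$, $\cX$ and $v$. Note that $\rho R\le2\nu^2R\eps|J|$ and $R\eps\le1/R$. With probability at least $1-m^{-3}$, for all these choices,
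\begin{equation}\label{eq:rows}
\sum_{j\in\cC_\cX}g_j(v)\le C\nu^2L\,|J|\,\Big(\min\big(1,|J|/q\big)+1/R\Big).
\end{equation}

\emph{Step 2: the variance.} We claim that, on this event, \eqref{eq:var} is at most $C\nu^2L|I||J|/R$ in two situations.
\begin{itemize}
\item[(a)] $|J|\le q/R$ and $S=\emptyset$. Apply \eqref{eq:rows} to $\cX=\{x\}$ and sum over $x\in I$.
\item[(b)] $|I|>k/R$ and $S\supset S(I)$. Let $\cX$ consist of $R$ independent uniform elements of $I$. For $j\in\cC\setminus S$ we have $\pi_j:=|I\cap I_j|/|I|\le1/R$. So $j\in\cC_\cX$ with probability $1-(1-\pi_j)^R\ge R\pi_j/2$. Averaging \eqref{eq:rows} over $\cX$ gives $\sum_{j\in\cC\setminus S}\pi_jg_j(v)\le C\nu^2L|J|/R$.
\end{itemize}

\emph{Step 3: the signs $s$.} In (b) we consider only sets with $|S|\le M$, and $M\le k/R<|I|$. For given sizes $|I|$ and $|J|$ there are thus at most $m^{C(|I|+|J|)}$ choices of $(\cC,u,v,S)$. By Hoeffding's inequality and a union bound, with probability at least $1-m^{-3}$, in both situations
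\[
|u\tp Y_{\cC\setminus S}\,v|\le\frac{C\nu L}{\sqrt R}\sqrt{|I||J|(|I|+|J|)}\le\frac{C\nu L}{\sqrt R}\,f(u,v).
\]
This proves the second claim, and the first when $|J|\le q/R$.

It remains to treat $|I|\le k/R$ and $|J|>q/R$. Split $v$ into at most $2R|J|/q$ sign vectors $v'$ with supports of size at most $q/R$. Each has $f(u,v')\le2\sqrt{\kappa|I|}\,q/R$. These costs add up to at most $4\sqrt{\kappa|I|}\,|J|\le4f(u,v)$, and we apply (a) to each piece.
\end{proof}

\subsection{General tests}

\begin{proof}[Proposition~\ref{prop:super}]

\emph{Condition (C2).} Here $H_j=\sum_{i\ne j}E_i$. We have $E_i(x,y)=s_i(x)t_i(y)|E_i(x,y)|$, and the absolute value is deterministic. Given $s$ and $t_j$, the entry
\[
(H_jb_j)(x)=\sum_{i\ne j}\sum_yE_i(x,y)\,b_j(y)
\]
is a weighted sum of the independent signs $t_i(y)$. Its variance is at most $4\nu^2\eps$, by \eqref{eq:basic} and (H1). The same holds for the entries of $H_j\tp a_j$, given $t$ and $s_j$. So all these entries are at most $C\nu\sqrt{\eps L}$ in absolute value, with probability at least $1-m^{-3}$. Next,
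\[
\sum_j\frac{(\alpha_j')\tp H_j\beta_j'}{\sqrt{k_j}}=\cF(s,\beta^*,\alpha',\beta')+\cF(\alpha^*,\sqrt\kappa\,t,\alpha',\beta').
\]
The operator norm of this bilinear form is $\max_j\op{(H_j)_{I_j,J_j}}/\sqrt{k_j}$. By Lemma~\ref{lem:form} it is $\lesssim\sqrt\eps$ with probability at least $1-m^{-3}$. For $C_0$ large, this proves (C2) with $\eta=\eta_0/4$.

\emph{Condition (C3).} We work on the event of Lemma~\ref{lem:tests}. Let $u,v$ be unit vectors, and let $F$, $\sigma_j$ and $\tau_j$ be as in the proof of Proposition~\ref{prop:det}.

Sort the coordinates of $u$ by decreasing magnitude. Let $I^l$ be the set of those with rank in $[2^l,2^{l+1})$, and let $u^l=u_{I^l}$ and $h_l=\|u^l\|_\infty$. There are at most $2L$ such pieces, and
\[
|I^l|\,h_l\le\|u\|_1,\qquad \sqrt{|I^l|}\,h_l\le1 .
\]
The piece $u^l$ is a convex combination of vectors $h_l\tilde u$, where $\tilde u$ is a sign vector with support $I^l$. Decompose $v$ in the same way, with heights $h'_{l'}$ and sign vectors $\tilde v$. Then $f(h_l\tilde u,h'_{l'}\tilde v)\le F$ for all $l$ and $l'$.

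For a class $\cC$, let $u^\cC$ be the sum of the pieces with $|I^l|\le k/R$. It has at most $3k/R$ nonzeros. Let $S_\cC$ be the union of the sets $S(I^l)$ over the other pieces. The union $\bar S$ of all the sets $S_\cC$ has at most $4L\cdot2L\cdot2R=M$ elements. Apply the first part of Lemma~\ref{lem:tests} to the pieces of $u^\cC$, and the second part, with $S_\cC$, to the other pieces. Summing over classes and pairs of pieces gives
\begin{equation}\label{eq:few}
\Big|u\tp Y_0v-\sum_\cC\sum_{j\in S_\cC}(u-u^\cC)\tp E_jv\Big|\le16L^3\vartheta F .
\end{equation}

We now take $S=\{j\in\bar S:\ \sqrt{k_j}\le RMF\}$. For distinct $i,j\in S$, (H2) gives $\|u_{I_i\cap I_j}\|_1\le|I_i\cap I_j|^{1/2}\le\sqrt\eps\,RMF$. By inclusion--exclusion and \eqref{eq:R},
\[
\sum_{j\in S}\sigma_j\le\|u\|_1+\sqrt\eps\,RM^3F\le\|u\|_1+\frac{\eta_0}4F .
\]
In the same way $\sum_{j\in S}\tau_j\le\sqrt\kappa\|v\|_1+\eta_0F/4\le2F$. These are the last two inequalities of (C3).

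For the first one, we use the bound on the entries of $E_j$ in \eqref{eq:basic} twice. Each term of \eqref{eq:few} with $j\in\bar S\setminus S$ is at most $2\nu F^2/\sqrt{k_j}$ in absolute value, so these terms total at most $2\nu F/R$. For $j\in S\cap\cC$ we have $\|u^\cC\|_1\le\sqrt{6k_j/R}$, so $|(u^\cC)\tp E_jv|\le5\nu\tau_j/\sqrt R$. These terms total at most $10\nu F/\sqrt R$. Therefore
\[
\Big|u\tp\Big(Y_0-\sum_{j\in S}E_j\Big)v\Big|\le\frac{C\nu L^4}{\sqrt R}\,F\le\frac{\eta_0}4F,
\]
provided $C_2$ is large. The total failure probability is at most $m^{-2}+2m^{-3}\le1/(2m)$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:norm} and~\ref{sec:appl}}

\begin{proof}[Proposition~\ref{prop:counter}]
Cutting the block into four gives the first claim. The nonnegative flat atoms supported in the block span the space of matrices supported there, and $Z$ is a positive multiple of their sum. So $Z$ lies in the relative interior of the cone they generate. We have $\Okq\ge\|\cdot\|_1/\sqrt{kq}$ everywhere, with equality on this cone. Hence $\Okq$ is linear near $Z$ on a space of dimension $4kq$, and its descent cone contains a subspace of dimension $4kq-1$.
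\end{proof}

\begin{proof}[Corollary~\ref{cor:random}]
Note that $r\le m^2$. The sum in (H1) has independent terms in $[0,1/\Lambda]$, and its mean is $\sum_jk_j/(m_1m_2)\le1/\Lambda$. By Chernoff's bound it is at most $CL/\Lambda$ for all entries, with probability at least $1-m^{-2}$. With the same probability, Chernoff's bound for the hypergeometric law gives, for all $i\ne j$,
\[
|I_i\cap I_j|\le2k_ik_j/m_1+CL\le(CL/\Lambda)\sqrt{k_ik_j},
\]
and likewise for the columns. For uniform unit vectors, (H0) holds with $\nu=C\sqrt L$ with probability at least $1-m^{-2}$. Given the supports and the magnitudes, the signs are independent and uniform. Theorem~\ref{th:main} then applies with $\eps=CL/\Lambda$, once $C_1$ is large.
\end{proof}

\begin{proof}[Corollary~\ref{cor:kq}]
Apply Theorem~\ref{th:main} with $\kappa=k/q$ and $\nu=1$. Every atom of $\Okq$ has cost $f\le2\sqrt k$, with equality for flat atoms. So $\Psi_\kappa\le2\sqrt k\,\Okq$ everywhere. At $Z$ we have $\Psi_\kappa(Z)=2\sqrt k\sum_jc_j\ge2\sqrt k\,\Okq(Z)$, so equality holds there. Every $(k,q)$-SVD of $Z$ is therefore optimal for $\Psi_\kappa$, which gives uniqueness. Also, the descent cone of $\Okq$ at $Z$ is contained in that of $\Psi_\kappa$, which gives the bound on the statistical dimension.
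\end{proof}

\begin{proof}[Corollary~\ref{cor:pca}]
Summing the load condition over $x\ne y$, and using $|I_j|\ge k_j/\nu^2$, shows that $r\le p^2$. We have $\sum_xa_j(x)^4\le\nu^2\eps$. By Hoeffding's inequality, with probability at least $1-1/p$, every $a_j$ has squared norm at least $1/4$ on each of the three groups. Fix such a partition.

For $h=1,2$, the submatrix of $\Sigma$ on $V_h\times V_h^c$ equals $\sum_jc_j(a_j)_{V_h}(a_j)_{V_h^c}\tp$. Its left and right factors have independent signs. After normalization they satisfy (H0)--(H2) with $\kappa=1$, $m=p$ and $2\nu$ in place of $\nu$. By Theorem~\ref{th:main}, with probability at least $1-2/p$, both optimal decompositions return these terms.

Each term reveals its set $I_j$. These sets are distinct, since $I_i=I_j$ would give $|I_i\cap I_j|\ge\sqrt{k_ik_j}/\nu^2$. We can thus match the two lists, and obtain $B_{xy}=c_ja_j(x)a_j(y)$ whenever $x$ and $y$ are in different groups. For $x,y,z\in I_j$ in three different groups, $c_ja_j(x)^2=B_{xy}B_{xz}/B_{yz}$. Together with the signs of the $B_{xy}$, this determines $c_ja_ja_j\tp$.
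\end{proof}

\end{document}
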